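# A Theory of Noise-Free Saddle Point Escape in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Escaping saddle points is a basic task in nonconvex learning. Existing methods whose cost is polylogarithmic in the dimension $d$ draw fresh random vectors along the way. Gradient descent that is random only in its initial point can need $\exp(\Omega(d))$ iterations, and Du et al. asked whether this extends to an oracle lower bound. We show that it does not in the standard linear-span model, where random initialization alone gives logarithmic dependence on $d$. Our method is deterministic and moves only within the span of the gradients it has observed. From a Gaussian or uniform start, it finds an $\epsilon$-second-order critical point of any smooth function with $\tilde O(\epsilon^{-7/2}+\epsilon^{-2}\log d)$ gradients, with high probability. The proof shows that each saddle escape uses up only logarithmically many digits of the initial randomness, however long it lasts.

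## I. Introduction

Neural network training, matrix recovery and tensor decomposition all lead to nonconvex problems
$$\min_{z\in\mathbb R^d} f(z).\tag{1}$$
The usual solver is gradient descent (GD),
$$z_{i+1}=z_i-\eta\nabla f(z_i).\tag{2}$$
In several such problems every second-order critical point is a global minimizer [1], [2]. The main obstacle is then the time spent near saddle points. Since $d$ is large, this time should be almost independent of $d$.

Some randomness is necessary, because a fully deterministic method needs $\Omega(d)$ queries (see [3]). Guarantees can be divided according to where the randomness enters (Table I).

The first group injects random vectors during the run. Noisy GD takes polynomial time [1], and perturbed GD takes $\tilde O(\epsilon^{-2}\log^4 d)$ iterations [4]. Acceleration improves the exponent to $7/4$ [5], [6]. Negative-curvature searches [7], [8] and Krylov methods [3], [9] also use random vectors.

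The second group randomizes only the initial point. GD then avoids strict saddles almost surely [10], but it can take $\exp(\Omega(d))$ iterations to do so [11]. While it waits at one saddle, it contracts the coordinates needed to leave later ones, so the waiting times grow geometrically. Du et al. [11] took this as evidence that perturbations are necessary. They proposed turning their example into a lower bound in an oracle model such as Nesterov's [12].

**Table I. Guarantees for general smooth functions.**

| Randomness | Method | Gradient evaluations |
|---|---|---|
| Throughout the run | Perturbed GD [4] | $\tilde O(\epsilon^{-2}\,\mathrm{polylog}\,d)$ |
| Throughout the run | Accelerated methods [5], [6] | $\tilde O(\epsilon^{-7/4}\,\mathrm{polylog}\,d)$ |
| Initial point only | GD [10], [11] | $\exp(\Omega(d))$ in the worst case |
| Initial point only | **This work** | $\tilde O(\epsilon^{-7/2}+\epsilon^{-2}\log d)$ |

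In Nesterov's model, every query point lies in
$$z_0+\operatorname{span}\{\text{gradients observed so far}\}.\tag{3}$$
This is a natural meaning of "noise-free". It excludes isotropic perturbations, including those that could be manufactured from the digits of $z_0$.

In this work, we give a deterministic method obeying (3) whose cost is polynomial in $1/\epsilon$ and nearly linear in $\log d$. We assume no spectral gap, no bound on the number of saddles, and no correlation between gradients and negative curvature. To our knowledge, this is the first almost dimension-free guarantee that uses only a random initial point.

Several ingredients come from earlier work. The finite-difference power iteration is that of NEON [7], [8], which starts it from a random vector. We start it from the gradient, as classical Krylov methods do. These fail in the "hard case", where the gradient is orthogonal to the negative curvature [9]. Daneshmand et al. [13] assume that this does not happen for stochastic gradients, whereas we prove a quantitative statement for exact gradients. Our half step resembles Lookahead [14]. We also adapt the thin stuck region of [4], the comparison of path length with descent in [5], and the pull-back argument of [10]. The new ingredients are a backward stability bound for escapes of any length and a way to convert it into probability that loses only $\log d$.

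Section II presents the model and the algorithm. Section III explains the dynamics and states the results. Section IV gives consequences, and Section V concludes. Proofs are in the Appendix.

## II. Preliminaries and Model

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\lambda_{\min}$ for the smallest eigenvalue. Arithmetic and gradients are exact.

**Definition 1.** A $C^2$ function is *$(L,\rho)$-smooth* if its gradient is $L$-Lipschitz and its Hessian is $\rho$-Lipschitz. A point $z$ is an *$\epsilon$-second-order critical point* if
$$\|\nabla f(z)\|\le\epsilon,\qquad \lambda_{\min}(\nabla^2f(z))\ge-\sqrt{\rho\epsilon}.$$

Replacing $f$ by $z\mapsto(\rho^2/L^3)f(Lz/\rho)$ makes $L=\rho=1$. We use these units except in Section IV.

**Definition 2.** For $\sigma\in(0,1]$ and $\delta\in(0,1)$, a density $\varphi$ is *$(\sigma,\delta)$-spread* if there is a Borel set $\mathcal U$ of probability at least $1-\delta/2$ such that
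$$\varphi(z')\ge\varphi(z)/2\qquad\text{whenever } z\in\mathcal U,\ \|z'-z\|\le\sigma.$$

A Gaussian with covariance $\sigma_0^2I$ and the uniform law on a cube of side $\sigma_0$ both qualify, with $\sigma=\min\{1,\sigma_0\delta/(4d)\}$. For the Gaussian, take the ball of radius $\sigma_0\sqrt{2d/\delta}$ about the mean. For the cube, take the points at distance at least $\sigma$ from the boundary.

Fix $\epsilon\in(0,1]$ and a bound $\Delta$ on the initial suboptimality. With a sufficiently large absolute constant $C_0$, put
$$N=1+\frac{\Delta}{\epsilon^{3/2}},\qquad \Gamma=N+\log\frac{d}{\sigma\delta},\qquad \iota=C_0\log\frac{2\Gamma}{\epsilon}.$$
The notation $\tilde O$ hides powers of $\iota$, which depends on $d$ only through $\log\log d$.

**Table II. Parameters of Algorithm 1.**

| Parameter | Value | Role |
|---|---|---|
| $q,\ \omega_i$ | $\sqrt\epsilon/10,\ \ 1+iq$ | curvature unit, growth rates |
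| $t,\ n$ | $\lfloor\iota/q\rfloor,\ \ \lceil\Gamma\iota^6/q\rceil$ | short and long horizons |
| $r,\ \tau$ | $1/(4t),\ \ 1/t^2$ | length and gradient thresholds |
| $s,\ h$ | $\exp(-\iota),\ \ s^5$ | nudge size, difference step |

The *probe* at a point $z$ is the sequence
$$w_0=-\nabla f(z),\qquad w_{j+1}=\frac1{\nu_j}\left[w_j-\frac{\nabla f(z+hw_j)-\nabla f(z)}{2h}\right],\tag{4}$$
where $\nu_j=1$ for $j<t$ and $\nu_j=\omega_3$ for $j\ge t$. Write $\ell_k=\sum_{j<k}\|w_j\|$. Each term costs one gradient and is computed only when needed.

**Algorithm 1.** Start at $z=z_0$. In each round, run the probe at $z$ and apply the first rule whose condition holds.

1. **Descend.** If $\ell_k\ge r$ for some $k\le t$, take the least such $k$ and set $z\leftarrow z+\frac14\sum_{j<k}w_j$.
2. **Settle.** If $\|\nabla f(z)\|>\tau$, take the least $k$ with $\|w_k\|\le r/t$ and set $z\leftarrow z+\frac14\sum_{j<k}w_j$.
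3. **Nudge.** If $\|w_k\|\ge1$ for some $k\le n$, take the least such $k$ and set $z\leftarrow z+sw_k$.
4. **Stop.** Return $z$.

Rules 2 to 4 are reached only when $\ell_t<r$. Hence $1\le k<t$ in Rule 2. Since $\|w_{j+1}\|\le\frac32\|w_j\|$, we have $k>t$ in Rule 3. The algorithm is deterministic and satisfies (3).

## III. Dynamical Analysis and Noise-Free Escape

### A. Dynamics on a Quadratic

Consider a coordinate with constant curvature $\lambda\in[-1,1]$, and let $\mu=1-\lambda/2$. Then $k$ steps of GD with $\eta=1/2$ multiply differences in this coordinate by $\mu^k$. A long wait therefore erases the initial randomness in every direction of positive curvature.

Rules 1 and 2 instead multiply differences by $(1+\mu^k)/2$, and Rule 3 multiplies them by $1-s\lambda\mu^k\omega_3^{t-k}$. Both factors are at least $1/2$ for every $k$, and both grow exponentially when $\lambda$ is sufficiently negative. Contraction is thus governed by the number of rounds and not by their duration.

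This suggests that one fixed horizon $n$ suffices at every saddle. For a general function, we must also handle changing Hessians and the possibility that different initial points lead to the same iterate.

### B. Landscape Analysis and Convergence Analysis

**Assumption 1.** The function $f$ is $(1,1)$-smooth and bounded below.

**Assumption 2.** The initial point $z_0$ has a $(\sigma,\delta)$-spread density.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Whenever $f(z_0)-\inf f\le\Delta$, Algorithm 1 stops after*
$$O\!\left(\frac{N\,\Gamma\,\iota^{10}}{\sqrt\epsilon}\right)\tag{5}$$
*gradient evaluations. The probability that $f(z_0)-\inf f\le\Delta$ and the output is not an $\epsilon$-second-order critical point is at most $\delta$.*

For $\Delta\ge\epsilon^{3/2}$, the bound (5) is
$$\tilde O\!\left(\frac{\Delta^2}{\epsilon^{7/2}}+\frac{\Delta}{\epsilon^2}\log\frac d{\sigma\delta}\right).$$
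The scale of the initial randomness enters only through $\log(1/\sigma)$.

The proof uses three lemmas, all under Assumption 1. The first describes the progress made by each rule.

**Lemma 1.**

*(a) A descent round lowers $f$ by at least $1/(256t^3)$.*

*(b) A settling round does not raise $f$, and it multiplies the gradient norm by at most $3/4$.*

*(c) A nudge raises $f$ by at most $s$. It moves $z$ to $z+ae$, where $s\le a\le2s$, $\|e\|=1$ and $\langle e,\nabla^2f(z)e\rangle\le-5q$.*

The second lemma says that the points with small probes form a set that is thin along negative curvature.

**Lemma 2.** *Let $(i,m)$ be $(2,t)$ or $(4,n)$. Let $z'=z+ae$, where $0<a\le2s$, $\|e\|=1$ and*
$$\langle e,\nabla^2f(z)e\rangle\le-(2i+1)q.$$
*Suppose that $\ell_t<r$ at $z$, and that the probes at both $z$ and $z'$ satisfy $\|w_j\|<1$ for all $j\le m$. Then $a<s$ in the first case, and $a\le(8/q)\exp(-qn/2)$ in the second.*

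The first case forces a descent round after every nudge. The second shows that the possible wrong outputs form an exponentially thin set. It remains to show that the iterates cannot concentrate on this set.

Consider a round at $z$ that moves with index $k$. It uses $w_0,\dots,w_m$, where $m=k-1$ under Rules 1 and 2 and $m=k$ under Rule 3. Put $H=\nabla^2f(z)$ and $H_j=\nabla^2f(z+hw_j)$. For arbitrary variations $x$ of $z$ and $u_j$ of $w_j$, the linearized residuals of (4) are
$$\xi_0=u_0+Hx,\qquad \xi_{j+1}=u_{j+1}-\frac1{\nu_j}\left[\Big(I-\frac{H_j}2\Big)u_j-\frac{(H_j-H)x}{2h}\right].\tag{6}$$
The variation of the output is $x^+=x+\frac14\sum_{j<k}u_j$ under Rules 1 and 2, and $x^+=x+su_k$ under Rule 3.

**Lemma 3.** *Let $\xi=\max\{\|x^+\|,\|\xi_0\|,\dots,\|\xi_m\|\}$. Then*
$$\max\{\|x\|,\|u_0\|,\dots,\|u_m\|\}\le s^{-5}\xi.$$

The forward derivative of a round can be exponentially large in $k$. Lemma 3 says that its backward sensitivity is at most $\exp(5\iota)$. Over $\tilde O(N)$ rounds these factors multiply to $\exp(\tilde O(N))$, which the width in Lemma 2 outweighs.

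## IV. Consequences

### A. The Linear-Span Oracle Model

For an $(L,\rho)$-smooth function and $\epsilon\le L^2/\rho$, rescaling (5) gives
$$\tilde O\!\left(\frac{L}{\sqrt{\rho\epsilon}}\;N\Big(N+\log\frac d{\sigma\delta}\Big)\right),\qquad N=1+\frac{\sqrt\rho\,\Delta}{\epsilon^{3/2}},\tag{7}$$
where $\sigma$ is measured in the rescaled coordinates.

The hard instance of [11, Theorem 4.1 and Corollary 4.2] starts uniformly in $[-1,1]^d$, with $\Delta$, $L$, $\rho$ and $1/\epsilon$ polynomial in $d$. Algorithm 1 solves every such instance in polynomial time. The exponential lower bound therefore does not extend to model (3). When the other parameters are fixed, (7) also rules out a lower bound of $d^{c}$ for every $c>0$.

The random start cannot be dropped. A method obeying (3) that starts at a saddle point never moves.

### B. Strict Saddle Functions

Suppose that every point has gradient norm at least $\theta$, or has a Hessian eigenvalue at most $-\gamma$, or lies within distance $\alpha$ of a local minimizer [1], [4]. Take $\epsilon<\min\{\theta,\gamma^2/\rho,L^2/\rho\}$. Every $\epsilon$-second-order critical point is then of the third kind. Algorithm 1 therefore returns a point within $\alpha$ of a local minimizer, with the probability guarantee of Theorem 1 and the cost (7).

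## V. Conclusion

We proved that a random initial point suffices to escape saddle points at a cost nearly logarithmic in the dimension. The method moves only in the span of past gradients, and each round preserves enough of the initial randomness for later rounds.

We do not match the accuracy dependence of the noisy methods. Our leading term exceeds that of perturbed GD by the factor $N$, and we do not know whether this is necessary in model (3). The effect of finite precision is also left open.

## Appendix

Let $J=\lceil(512\Delta t^3+1)(4\iota+2)\rceil=O(N\iota^4)$. Both $\Gamma$ and $1/\epsilon$ are at most $\exp(\iota/C_0)$, so a large $C_0$ ensures
$$1/q\le t\le n,\qquad ns\le q/100,\qquad s\le1/(512t^3),\qquad J\le n.\tag{8}$$
In particular $r\le q/4$ and $\sqrt s<q/8$. Since $q\le1/10$, we also have
$$\omega_i^t\le s^{-i},\qquad \omega_2^{-t}\le s^{3/2},\qquad \omega_3/\omega_4\le\exp(-q/2).\tag{9}$$

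At a point $z$, write $g=\nabla f(z)$, $H=\nabla^2f(z)$ and $M=I-H/2$. The spectrum of $M$ lies in $[1/2,3/2]$. Put
$$b_j=\omega_3^{\max\{j-t,0\}},\qquad v_j=b_jw_j,\qquad \bar H_j=\int_0^1\nabla^2f(z+\theta hw_j)\,d\theta.$$
Then (4) becomes
$$v_{j+1}=(I-\bar H_j/2)v_j,\qquad \|\bar H_j-H\|\le h\|w_j\|.\tag{10}$$

We use the following standard forward-backward estimate.

**Lemma 4.** *Let $y_{j+1}=My_j+\zeta_j$ for $j<m$, where $\|\zeta_j\|\le\kappa\|y_j\|+c_j$, $c_j\ge0$ and $0\le m\kappa\le1/2$. For $\omega\ge1$, let $P$ be the spectral projection of $M$ onto the eigenvalues greater than $\omega$. Put*
$$X=\max_{j\le m}\omega^{-j}\|y_j\|,\qquad B=\omega^{-m}\|y_m\|,\qquad F=\sum_{j<m}\omega^{-j-1}c_j.$$
*Then $X\le2(\|y_0\|+B+F)$ and $\|Py_0\|\le B+F+m\kappa X$.*

*Proof.* Solve one spectral part forward and the other backward:
$$(I-P)y_j=M^j(I-P)y_0+\sum_{l<j}M^{j-1-l}(I-P)\zeta_l,$$
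$$Py_j=M^{j-m}Py_m-\sum_{j\le l<m}M^{j-1-l}P\zeta_l.$$
On the relevant subspace, each power $M^c$ here has norm at most $\omega^c$. Also $\sum_l\omega^{-l-1}\|\zeta_l\|\le m\kappa X+F$. Adding the identities gives $X\le\|y_0\|+B+F+m\kappa X$, which proves the first claim. The second identity at $j=0$ proves the other. ∎

### Proof of Lemma 1

**Part 1: Descent and settling.** If $\|g\|\ge r$, the new point is $z-g/4$, and $f$ falls by at least $7r^2/32\ge 1/(256t^3)$.

Otherwise, minimality of $k$ and $\|w_{j+1}\|\le\frac32\|w_j\|$ give $\ell:=\ell_k\le3r$ under Rule 1. Under Rule 2 we have $\ell<r$. Define
$$Q(x)=\langle g,x\rangle+\tfrac12\langle x,Hx\rangle,\qquad x_j=\tfrac12\sum_{l<j}w_l.$$
The new point is $z^+=z+x_k/2$. By (10),
$$\|\nabla Q(x_j)+w_j\|=\Big\|\tfrac12\sum_{l<j}(H-\bar H_l)w_l\Big\|\le h\ell\qquad(j\le k).\tag{11}$$
Hence $Q(x_{j+1})-Q(x_j)\le-\frac38\|w_j\|^2+h\ell\|w_j\|$. Summing and applying Cauchy–Schwarz gives
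$$Q(x_k)\le-\frac{3\ell^2}{8t}+h\ell^2.$$

For $l<j<k$, symmetry of the matrices in (10) gives
$$|\langle w_l,w_j\rangle-\langle w_{l+1},w_{j-1}\rangle|=\tfrac12|\langle w_l,(\bar H_l-\bar H_{j-1})w_{j-1}\rangle|\le h\ell^2.$$
Inner products with equal or adjacent indices are nonnegative, because $I-\bar H_l/2\succ0$. Moving the two indices together shows that $\langle w_0,w_j\rangle\ge-th\ell^2$. Thus $\langle g,x_k\rangle\le t^2h\ell^2$.

Now $Q(x_k/2)=\frac14(Q(x_k)+\langle g,x_k\rangle)$ and $\|x_k/2\|\le\ell/4$. Taylor's theorem, $\ell\le1/t$ and (8) yield
$$f(z^+)-f(z)\le-\frac{3\ell^2}{32t}+\frac{t^2h\ell^2}2+\frac{\ell^3}{384}\le-\frac{\ell^2}{16t}.$$
Under Rule 1 we have $\ell\ge r$, which proves (a).

Under Rule 2 the same inequality shows that $f$ does not rise. The gradient $\nabla f(z^+)$ is within $r^2$ of $\frac12(g+\nabla Q(x_k))$. By (11),
$$\|\nabla f(z^+)\|\le\frac{\|g\|}2+\frac r{2t}+hr+r^2\le\frac{\|g\|}2+\frac\tau4\le\frac34\|g\|.$$
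This proves (b).

**Part 2: Nudges.** We have $1\le\|w_k\|\le3/2$. So $a=s\|w_k\|$ lies in $[s,2s]$, and $f$ rises by at most $\tau a+a^2/2\le s$.

Let $A=I-\bar H_{k-1}/2$ and $m_j=\langle w_{k-1},A^jw_{k-1}\rangle$. Since $\|w_k\|>\|w_{k-1}\|$ and $k>t$, we have $m_2\ge\omega_3^2m_0$. By Cauchy–Schwarz, the ratios $m_{j+1}/m_j$ are nondecreasing. For $e=w_k/\|w_k\|$ it follows that
$$\langle e,Ae\rangle=m_3/m_2\ge\sqrt{m_2/m_0}\ge\omega_3.$$
Therefore $\langle e,He\rangle\le-6q+h\le-5q$. ∎

### Proof of Lemma 2

Primes denote quantities at $z'$. Put $y_j=v_j'-v_j$. By (10),
$$y_{j+1}=My_j-\tfrac12(\bar H_j'-H)y_j-\tfrac12(\bar H_j'-\bar H_j)v_j.$$
We have $\|\bar H_j'-H\|\le a+h$, $\|\bar H_j'-\bar H_j\|\le a+h\|y_j\|/b_j$ and $\|v_j\|\le b_j$. So Lemma 4 applies with
$$\kappa=2s,\qquad c_j=a\|v_j\|/2,\qquad \omega=\omega_i.$$

The terms of $F$ with $j<t$ sum to at most $ar/2$. Terms with $j\ge t$ occur only when $i=4$, and for them $b_j\omega_4^{-j}\le\omega_4^{-t}\le s$. Hence
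$$2F\le a(r+ns),\qquad B\le2b_m\omega_i^{-m}.$$

On the range of $I-P$ we have $H\succeq-2iq\,I$. Therefore
$$-(2i+1)q\ge\langle e,He\rangle\ge-\|PHe\|-2iq,$$
so $\|PHe\|\ge q$. Also $\|y_0\|\le a$ and $\|y_0+aHe\|\le a^2/2\le as$. Lemma 4 now gives
$$a(q-s)\le\|Py_0\|\le B+F+4ns(a+B+F)\le2B+a(r+5ns).$$
Since $r+6ns\le q/2$, we obtain
$$a\le 4B/q\le(8/q)\,b_m\omega_i^{-m}.$$
By (9), this is at most $8s^{3/2}/q<s$ in the first case and $(8/q)\exp(-qn/2)$ in the second. ∎

### Proof of Lemma 3

Let $U=\max_j\|u_j\|$. For $j<m$ we have $\|w_j\|<1$ and $\|H_j-H\|\le h\|w_j\|$. So (6) gives
$$\nu_ju_{j+1}=Mu_j+\zeta_j,\qquad \|\zeta_j\|\le h\|u_j\|+\tfrac12\|w_j\|\|x\|+\nu_j\xi.\tag{12}$$

**Part 1: Rules 1 and 2.** Here $\nu_j=1$ and $\sum_{j<m}\|w_j\|<r$. Put
$$\chi_j=x+\tfrac12\sum_{l<j}u_l\quad(j\le k),\qquad \psi_j=\xi_0+\sum_{l<j}\zeta_l\quad(j<k).$$
Induction gives $u_j=-H\chi_j+\psi_j$. Consequently
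$$\chi_{j+1}=M\chi_j+\tfrac12\psi_j,\qquad \|\psi_j\|\le E:=t\xi+thU+\tfrac12r\|x\|.$$
Since $\chi_0=x$ and $\chi_k=2x^+-x$,
$$(I+M^k)x=2x^+-\tfrac12\sum_{j<k}M^{k-1-j}\psi_j.$$
For $0\le l\le k$ we have $\|(I+M^k)^{-1}M^l\|\le1$. Thus $\|x\|\le2\xi+tE/2$.

Lemma 4 with $\omega=1$ and $\kappa=0$ gives $\|\chi_j\|\le12\xi+3tE$, and so $U\le12\xi+4tE$. Substituting these bounds into the definition of $E$ gives $E\le2t\xi+E/2$, that is, $E\le4t\xi$. Therefore
$$\max\{\|x\|,U\}\le(12+16t^2)\xi\le s^{-5}\xi.$$

**Part 2: Rule 3.** Put $y_j=b_ju_j$, so that $y_{j+1}=My_j+b_j\zeta_j$. Apply Lemma 4 with $\omega=\omega_3$ and $\kappa=h$. We have
$$\|y_0\|\le\|x\|+\xi,\qquad B\le\|u_k\|\le\frac{\|x\|+\xi}s,\qquad F\le n(\|x\|+\xi).$$
Since $\omega_3^j/b_j\le\omega_3^t\le s^{-3}$, it follows that
$$U\le4s^{-4}(\|x\|+\xi).\tag{13}$$

Next, unroll the recursion in $x^+=x+(s/b_k)y_k$ and use $-H=2(M-I)$. This gives
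$$p(M)x=x^+-\frac s{b_k}\Big(M^k\xi_0+\sum_{j<k}M^{k-1-j}b_j\zeta_j\Big),\qquad p(\mu)=1+\frac{2s}{b_k}(\mu-1)\mu^k.\tag{14}$$
On $[1/2,3/2]$ we have $p\ge1/2$. For $0\le j\le k$, define
$$K_j=\sup_{\mu\in[1/2,3/2]}\frac{s\,b_j\,\mu^{k-j}}{b_k\,p(\mu)}.$$
Fix any $\beta>1$. Use $p\ge1/2$ when $\mu\le\beta$, and drop the constant term of $p$ when $\mu>\beta$. This gives
$$K_j\le\max\left\{\frac{2s\,b_j\beta^{k-j}}{b_k},\ \frac{b_j\beta^{-j}}{2(\beta-1)}\right\}.$$
We make two choices of $\beta$.

- For $j\le t$, take $\beta=\omega_1$. Since $\omega_1^k/b_k\le\omega_1^t\le1/s$, we get $K_j\le1/q$.
- For $j\ge t$, take $\beta=\omega_3$. We get $K_j\le\max\{2s,\ \omega_3^{-t}/(6q)\}\le2s$.

By (12), $b_j\|\zeta_j\|\le b_{j+1}(hU+\frac12\|w_j\|\|x\|+\xi)$. Recall that $\ell_t<r$ and that $\|w_j\|<1$ for $j<k$. So (14) yields
$$\|x\|\le2\xi+\frac{(n+1)\xi}q+\frac{nhU}q+\Big(\frac r{2q}+ns\Big)\|x\|.$$
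By (13) and (8), $nhU/q\le(\|x\|+\xi)/25$. The total coefficient of $\|x\|$ on the right is then below $1/2$. Hence $\|x\|\le10n\xi/q\le\xi/(10s)$, and (13) gives $U\le s^{-5}\xi$. ∎

### Proof of Theorem 1

**Part 1: Counting the rounds.** Suppose that a nudge moves $z$ to $z'$ and that Rule 1 does not apply at $z'$. Then $\ell_t<r$ at both points, so both probes have norm below $1$ through index $t$. Lemma 2 gives $\|z'-z\|<s$, which contradicts Lemma 1(c). Every nudge is therefore followed by a descent round.

By Lemma 1 and (8), each descent round, together with any nudge just before it, lowers $f$ by at least $1/(512t^3)$. Settling rounds do not raise $f$. There are thus at most $512\Delta t^3$ descent rounds.

Settling requires $\tau<\|g\|<r$, so Lemma 1(b) allows at most $4\iota$ consecutive settling rounds. The algorithm therefore stops within $J$ rounds, each using at most $n+1$ gradients. This proves (5).

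The output has gradient norm at most $\tau\le\epsilon$. It is wrong only if it lies in the Borel set
$$\mathcal S=\{z:\ \text{Rule 4 applies at }z,\ \lambda_{\min}(\nabla^2f(z))<-10q\}.$$

**Part 2: The set $\mathcal S$ is thin.** Take a ball $\mathcal B$ of radius $\varrho\le s$ that meets $\mathcal S$. Let $e$ be a bottom unit eigenvector of the Hessian at a point of the intersection. Throughout $\mathcal B$ we have $\langle e,\nabla^2f\,e\rangle\le-10q+2\varrho\le-9q$.

By Lemma 2, each line parallel to $e$ meets $\mathcal S\cap\mathcal B$ in a set of diameter at most $(8/q)\exp(-qn/2)$. The volume of the unit ball in dimension $d-1$ is at most $\sqrt d$ times that in dimension $d$. Fubini's theorem gives
$$\frac{\operatorname{vol}(\mathcal S\cap\mathcal B)}{\operatorname{vol}(\mathcal B)}\le\Theta:=\frac{8\sqrt d}{q\varrho}\exp(-qn/2).\tag{15}$$

**Part 3: A whole run as one system.** The *itinerary* of a run is the list of indices $k$ of its moves. An index determines the update formula, because $k>t$ exactly for nudges. There are at most $(n+1)^J\le s^{-J}$ itineraries.

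Fix an itinerary. Applying its formulas without testing any conditions defines a $C^1$ map $\Phi$ on all of $\mathbb R^d$, from the initial point to the final point. Let $Y(z_0)$ list all iterates and all probe vectors used in these formulas. This list has at most $s^{-2}$ vectors, so it lies in $\mathbb R^D$ with $D\le ds^{-2}$.

Treat the entries of the list as independent variables. Let $\mathcal F:\mathbb R^D\to\mathbb R^D$ return the residual of the defining equation of each entry other than $z_0$, followed by the final iterate. It has three properties.

- $\mathcal F(Y)=(0,y)$ if and only if $Y=Y(z_0)$ for some $z_0$ with $\Phi(z_0)=y$.
- $|\det\mathcal F'(Y(z_0))|=|\det\Phi'(z_0)|$. This follows from a Schur complement, because the Jacobian of the residuals in the variables other than $z_0$ is unit lower triangular.
- $\mathcal F'$ is $s^{-8}$-Lipschitz, because each of its $d\times d$ blocks is $(2/h)$-Lipschitz.

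Let $\mathcal A$ be the Borel set of $z_0\in\mathcal U$ with $f(z_0)-\inf f\le\Delta$ whose actual run has this itinerary and ends in $\mathcal S$.

Fix $z_0\in\mathcal A$ and put $Y=Y(z_0)$. Suppose that $\|\mathcal F'(Y)V\|\le1$. The block of $V$ for the final iterate then has norm at most $1$. Apply Lemma 3 to the rounds in reverse order. Each round multiplies the bound on the blocks by at most $2s^{-5}$, where the factor $2$ covers the residual of the update of $z$. Hence $\|V\|\le s^{-1}(2s^{-5})^J$. It follows that $\mathcal F'(Y)$ is invertible and
$$\|\mathcal F'(Y)^{-1}\|\le\Lambda:=s^{-7J}.$$

Set $R=\sigma s^{10}/(d\Lambda)$ and $\varrho=R/(2\Lambda)$. For every $\tilde Y$,
$$\|\mathcal F'(Y)^{-1}\mathcal F'(\tilde Y)-I\|\le\frac{s^2}d\cdot\frac{\|\tilde Y-Y\|}R.\tag{16}$$
This has three consequences.

1. $\mathcal F$ is injective on the ball of radius $2R$ about $Y$, where (16) is at most $1/2$.
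2. The image of the ball of radius $R$ contains every $b$ with $\|b-\mathcal F(Y)\|\le\varrho$. Indeed, $\tilde Y\mapsto\tilde Y-\mathcal F'(Y)^{-1}(\mathcal F(\tilde Y)-b)$ is a contraction of that ball into itself.
3. On the ball of radius $R$, $|\det\mathcal F'(\tilde Y)|\le(1+1/D)^D|\det\mathcal F'(Y)|\le3|\det\mathcal F'(Y)|$.

**Part 4: From thinness to probability.** We use double counting, which avoids the exponential loss of a covering argument. Write $x\sim x'$ if
$$\|Y(x)-Y(x')\|\le R\quad\text{and}\quad\|\Phi(x)-\Phi(x')\|\le\varrho.$$
Let $V_\varrho$ be the volume of a ball of radius $\varrho$ in $\mathbb R^d$.

For $x\in\mathcal A$, consequence 2 and the area formula give
$$V_\varrho\le\int_{x'\sim x}|\det\Phi'(x')|\,dx'.$$
If $x\in\mathcal A$ and $x'\sim x$, then $\|x-x'\|\le R\le\sigma$. Definition 2 and consequence 3 therefore give
$$\varphi(x)\,|\det\Phi'(x')|\le6\,\varphi(x')\,|\det\Phi'(x)|.$$
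Integrating and exchanging the order of integration yields
$$V_\varrho\Pr(\mathcal A)\le6\int\varphi(x')\left[\int_{x\in\mathcal A,\ x\sim x'}|\det\Phi'(x)|\,dx\right]dx'.$$

Fix $x'$. Any two points in the inner domain have lists within $2R$ of each other, so $\Phi$ is injective there by consequence 1. The inner integral is thus the volume of a subset of $\mathcal S$ lying within $\varrho$ of $\Phi(x')$. By (15), it is at most $\Theta V_\varrho$. Hence $\Pr(\mathcal A)\le6\Theta$.

Finally, sum over the itineraries and add $\Pr(z_0\notin\mathcal U)$. Since $\varrho=\sigma s^{14J+10}/(2d)$, the failure probability is at most
$$\frac\delta2+\frac{96\,d^{3/2}}{q\sigma}\,s^{-15J-10}\exp(-qn/2).$$
The logarithm of the factor in front of the exponential is $O(\Gamma\iota^5)$, with an absolute constant independent of $C_0$. On the other hand, $qn\ge\Gamma\iota^6$. For large $C_0$, the second term is therefore at most $\exp(-\Gamma)\le\delta/2$. ∎
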